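# How Much Integrability Do Conditional Moment Restrictions Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the integrability assumptions behind kernel methods for conditional moment restrictions can be weakened for i.i.d. data. Let $\sigma^2(X)$ be the conditional second moment of the residual. Suppose that it is finite and that $\mathbb E\,\Phi(\sigma(X))<\infty$ for a known function $\Phi$ with regular, at most quadratic growth. If $\Phi$ is bounded, no estimator is consistent, even in the location model with a known atomless design and a finite efficiency bound. Any unbounded $\Phi$ permits consistent estimation in every globally identified model with a compact parameter space, a residual continuous in the parameter, and finite conditional means. Testing the restriction at a given parameter is harder: a test consistent against all alternatives exists in general exactly when $\Phi$ grows at least linearly. We also find the optimal rate in the location model for every $\Phi$. It tends to zero if and only if $\int_1^\infty\Phi(t)t^{-2}\,dt=\infty$, equals $1/\log n$ for linear $\Phi$, and is $n^{-1/2}$ only for quadratic $\Phi$.

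## 1 INTRODUCTION

A conditional moment restriction (CMR) states that a residual $\psi(Z;\theta)$ has mean zero given the covariates $X$ at the true parameter. Regression, instrumental variable and Euler equation models all take this form. Part of its appeal is that the noise level may depend on $X$ in an arbitrary way.

Muandet, Jitkrittum and Kübler (2020) embed the conditional mean of the residual in a reproducing kernel Hilbert space (RKHS). They call the norm of the embedding the maximum moment restriction (MMR). They obtain a $\sqrt n$-consistent estimate of the embedding, a test consistent against fixed alternatives, and a consistent parameter estimate (their Theorem 3.1, Proposition 4.1 and Theorem B.1).

The moment conditions in their standing assumptions concern only conditional means. Unconditional integrability enters later, as a bound on the feature map, a second moment, or an envelope in the proof of Theorem B.1. We ask how much of it *any* method needs.

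We measure integrability by a condition $\mathbb E\,\Phi(\sigma(X))<\infty$, where $\sigma^2(X)$ is the conditional second moment of the residual. The choice $\Phi(t)=t^2$ means finite variance, while a bounded $\Phi$ asks only that $\sigma(X)$ be finite. The three guarantees turn out to have different thresholds (cf. Table 1).

| Growth of $\Phi$ | Consistent estimator | Optimal rate | Consistent test |
|---|---|---|---|
| bounded | no | none | no |
| $\log\log t$, or $t^a$ with $0<a<1$ | yes | none | no |
| $t/\log t$ | yes | $1/\log\log n$ | no |
| $t$ | yes | $1/\log n$ | yes |
| $t^a$ with $1<a\le2$ | yes | $n^{-(1-1/a)}$ | yes |

**Table 1.** Entries marked "yes" hold for general residuals under the assumptions of Section 2.3. The rates and the negative entries refer to the residual $Y-\theta$ with an atomless design. The last column imposes the same $\Phi$ on the null and the alternative.

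*Global identification and finite conditional moments of all orders do not suffice for a consistent estimator to exist* (cf. Section 3). The failure occurs already for $\mathbb E[Y|X]=\theta$, at laws where the efficiency bound is close to that of the Gaussian model. In particular, some further assumption is unavoidable in Theorem B.1 of Muandet et al., whichever estimator is used.

Very little needs to be added. A clipped version of the MMR yields a consistent estimator under any unbounded $\Phi$, with no envelope and no unconditional mean. Testing, in contrast, requires linear growth (cf. Section 4). Between consistency and the parametric rate lies a scale of rates governed by a single integral (cf. Section 5). Section 6 discusses earlier work, and Appendix A contains the proofs.

## 2 BACKGROUND

We fix the model in Section 2.1, describe the tail conditions in Section 2.2, and collect the assumptions in Section 2.3.

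### 2.1 CONDITIONAL MOMENT RESTRICTIONS

Let $X\in\mathbb R^d$ be a subvector of the observation $Z$, let $\psi(z;\theta)\in\mathbb R^q$, and write $|\cdot|$ for the Euclidean norm. Define
$$m_\theta(x)=\mathbb E[\psi(Z;\theta)\mid X=x],\qquad \sigma_\theta^2(x)=\mathbb E[|\psi(Z;\theta)|^2\mid X=x].$$
These are integrals against a regular conditional distribution, so they require no unconditional moments. The CMR is $m_{\theta_0}(X)=0$ a.s.

Let $\mathcal F$ be the RKHS of a kernel $k$ with $k(x,x)\le1$. If $\mathbb E|m_\theta(X)|<\infty$, the conditional moment embedding (CMME) is
$$\mu_\theta=\mathbb E[m_\theta(X)k(X,\cdot)]\in\mathcal F^q,$$
and the MMR is $\|\mu_\theta\|$. This agrees with the definition of Muandet et al. whenever $\psi$ is integrable. Their estimator minimizes $\sum_{i\ne j}\psi(Z_i;\theta)^\top\psi(Z_j;\theta)k(X_i,X_j)$.

The *location model* has $Z=(X,Y)$, $\psi=Y-\theta$ and $\Theta=[0,1]$. Throughout, $\xi$ is a standard normal variable independent of everything else. A law of $(X,Y)$ is *tame* if $Y=\xi+V$ for a bounded $V$, which may depend on $X$.

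All consistency statements are pointwise in the law. In the lower bounds, procedures may be randomized and may depend on the design $P_X$.

### 2.2 TAIL GAUGES

**Definition 2.1.** A *gauge* is a nondecreasing function $\Phi$ on $[0,\infty)$ such that $\Phi(t)=t^2$ on $[0,1]$ and $\Phi(t)/t^2$ is nonincreasing. A law satisfies the *$\Phi$-condition at $\theta$* if $\sigma_\theta(X)<\infty$ a.s. and $\mathbb E\,\Phi(\sigma_\theta(X))<\infty$.

Examples, for $t\ge1$, are $1$, $\;1+\log(1+\log t)$, $\;t/(1+\log t)$, and $t^a$ with $0<a\le2$. The two monotonicity properties give, for $s>0$,
$$\min\{1,t^2/s^2\}\le\Phi(t)/\Phi(s)\le\max\{1,t^2/s^2\}.\tag{1}$$
Since $\Phi(\sqrt v)/v$ is nonincreasing, every convergent series of nonnegative terms satisfies
$$\Phi\Big(\big(\textstyle\sum_jv_j\big)^{1/2}\Big)\le\sum_j\Phi(\sqrt{v_j}).\tag{2}$$

### 2.3 MAIN ASSUMPTIONS

**(A1)** The observations $Z_1,Z_2,\dots$ are i.i.d. The set $\Theta\subset\mathbb R^r$ is compact, and $\psi$ is measurable in $z$ and continuous in $\theta$.

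**(A2)** For every $\theta\in\Theta$, $\mathbb E[|\psi(Z;\theta)|\mid X]<\infty$ a.s.

**(A3)** Exactly one $\theta_0\in\Theta$ has $m_{\theta_0}(X)=0$ a.s.

**(A4)** The kernel is continuous, $k(x,x)\le1$, and $\mathcal F$ is a dense subspace of $C_0(\mathbb R^d)$.

The Gaussian kernel satisfies (A4) (Sriperumbudur et al., 2011). Muandet et al. also assume that $m_\theta(x)$ is continuous in $\theta$. Our counterexamples to consistent estimation have this property, and our positive results do not use it.

## 3 IDENTIFICATION WITHOUT CONSISTENCY

Our first result applies to every bounded, identified regression model with an atomless design.

**Theorem 3.1.** *Let $P_X$ be atomless and $\psi=Y-g(X;\theta)$. Assume that $g$ is bounded, measurable in $x$ and continuous in $\theta$, and that distinct parameters give distinct elements of $L^2(P_X)$. Fix $\theta_0\ne\theta_1$ and $\varepsilon\in(0,1)$.*

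*Suppose that $\hat\theta_n$ is consistent at every tame law with $\mathbb E[Y|X]=g(X;\theta_1)$. Then there is a law with $\mathbb E[Y|X]=g(X;\theta_0)$ and the following properties.*

1. *For almost every $x$, the error $Y-g(X;\theta_0)$ given $X=x$ is a finite mixture of unit-variance normal laws. It is standard normal on a set of $x$ of probability at least $1-\varepsilon$.*
2. *Along a subsequence, $\hat\theta_n\to\theta_1$ in probability.*

Hence no estimator is consistent on the class defined by a bounded gauge. In the location model, the law in Theorem 3.1 has $1-\varepsilon\le\mathbb E[\sigma_{\theta_0}^{-2}(X)]\le1$. The efficiency bound of Chamberlain (1987) is the reciprocal of this number, and the weighted mean with oracle weights $\sigma_{\theta_0}^{-2}(X_i)$ attains it.

The proof repeats one step. Rare outliers, spread over all values of $X$, move the conditional mean to $g(X;\theta_1)$, and the estimator eventually follows. At that sample size it cannot tell whether the outliers are spread out or confined to a small, finely scattered set of covariate values. We confine them and cancel their mean with still rarer outliers. Almost every covariate value lies in only finitely many of these sets.

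One might hope that finite unconditional means, which make the CMME well defined, remove the difficulty. In nonlinear models they do not.

**Proposition 3.1.** *There is a scalar residual on $\Theta=[0,1]$ for which no estimator is consistent at all laws that satisfy (A1)–(A3), have $m_\theta(x)$ continuous in $\theta$, and have $\sup_\theta\mathbb E|\psi(Z;\theta)|\le6$.*

## 4 CLIPPED MAXIMUM MOMENT RESTRICTION

The ordinary MMR estimator can fail under an unbounded gauge. In the location model, take $X$ uniform on $[0,1]$, $Y=\frac12+\xi/X^2$, and the Gaussian kernel. Then $\mathbb E\,\sigma_{\theta_0}^a(X)<\infty$ for $a<\frac12$.

The estimator is the projection onto $[0,1]$ of a weighted mean of the $Y_i$, with all weights at least $c/n$ for some $c>0$. Given the covariates, this mean is normal with standard deviation at least $c/(n\min_iX_i^2)$, which diverges in probability. The estimator therefore equals $0$ or $1$ with probability tending to one.

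### 4.1 ESTIMATION

For $L\ge1$, let $\psi^L=\psi/\max\{1,|\psi|/L\}$, and let $\mathcal B=\{f\in\mathcal F^q:\sup_x|f(x)|\le1\}$. We define the *clipped MMR* by
$$\mathbb D_L(\theta)=\sup_{f\in\mathcal B}\;\mathbb E\min\{1,\;f(X)^\top\psi^L(Z;\theta)\}.$$
The truncation at $L$ makes the expectation finite. The cap at one prevents a small set of noisy covariate values from producing a large violation.

**Lemma 4.1.** *Assume (A2) and (A4).*

1. *If $m_\theta=0$ a.s. and the $\Phi$-condition holds at $\theta$, then $\Phi(\sqrt L)\,\mathbb D_L(\theta)\le\mathbb E\,\Phi(\sigma_\theta(X))$ for all $L\ge1$.*
2. *If $P(m_\theta(X)\ne0)>0$, then $\liminf_{L\to\infty}\mathbb D_L(\theta)>0$.*

For unbounded $\Phi$, the quantity $\sup_L\Phi(\sqrt L)\mathbb D_L(\theta)$ is thus finite at $\theta_0$ and infinite elsewhere. With $R_n=\lfloor n^{1/8}\rfloor$ and $\mathcal B_n=\{f\in\mathcal B:\|f\|\le R_n\}$, its empirical version is
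$$\widehat Q_n(\theta)=\max_{L\in\{1,\dots,R_n\}}\Phi(\sqrt L)\,\widehat{\mathbb D}_{n,L}(\theta),$$
where
$$\widehat{\mathbb D}_{n,L}(\theta)=\sup_{f\in\mathcal B_n}\frac1n\sum_{i=1}^n\min\{1,f(X_i)^\top\psi^L(Z_i;\theta)\}.$$
The function $\widehat Q_n$ is measurable in the data and continuous in $\theta$, so it has a measurable minimizer $\hat\theta_n$.

**Theorem 4.1.** *Assume (A1)–(A4). If $\Phi$ is an unbounded gauge and the $\Phi$-condition holds at $\theta_0$, then $\hat\theta_n\to\theta_0$ almost surely.*

The tail condition is imposed at the true parameter only, and the residual may have no mean at any parameter.

The estimator must know $\Phi$. Indeed, every a.s. finite $\sigma$ satisfies the condition for some unbounded gauge: normalize $\sum_j\min\{1,t^2/s_j^2\}$ with $s_j$ growing fast enough. An estimator that worked for all unbounded gauges would therefore contradict Theorem 3.1.

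### 4.2 SPECIFICATION TESTING

As in Muandet et al., we test the restriction at a given $\theta$, which we drop from the notation. The null and the alternative may have different gauges $\Phi_0$ and $\Phi_1$:

- $\mathcal H_0$ consists of the laws with $m=0$ a.s. that satisfy the $\Phi_0$-condition.
- $\mathcal H_1$ consists of the laws with $P(m(X)\ne0)>0$ that satisfy the $\Phi_1$-condition.

Consider the test that rejects when
$$\widehat{\mathbb D}_{n,R_n}>\Phi_0(\sqrt{R_n})^{-1/2}.\tag{3}$$

**Theorem 4.2.** *Let the data be i.i.d.*

1. *Assume (A4) and that $\Phi_0$ is unbounded. The test (3) almost surely makes finitely many errors under each law in $\mathcal H_0$, and under each alternative with $\mathbb E|\psi|<\infty$. These alternatives include $\mathcal H_1$ if $\liminf_{t\to\infty}\Phi_1(t)/t>0$.*
2. *Let $\psi=Y$, let $P_X$ be atomless, and let $\Phi_0$ be bounded. If a test has power tending to one at every tame alternative, then its rejection probability has limit superior one at some law in $\mathcal H_0$.*
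3. *Let $\psi=Y$, let $P_X$ be atomless, and let $\liminf_{t\to\infty}\Phi_1(t)/t=0$. If a test has asymptotic level $\alpha$ at every tame null, then its power has limit inferior at most $\alpha$ at some law in $\mathcal H_1$ of the form $Y=m(X)+\xi$.*

Tame laws satisfy every gauge condition. So, for $\psi=Y$ and an atomless design, a consistent test of asymptotic level $\alpha<1$ exists *if and only if $\Phi_0$ is unbounded and $\Phi_1$ grows at least linearly*. For gauges such as $\sqrt t$, the parameter of a correct model can be estimated consistently, although the restriction cannot be tested consistently.

## 5 OPTIMAL RATES

For a gauge $\Phi$, define $T_n$ and $\omega_n$ by
$$I(T)=\int_0^T\frac{\Phi(t)}{t^2}\,dt,\qquad T_n\,I(T_n)=n,\qquad \omega_n=\frac1{I(T_n)}=\frac{T_n}n.$$
The function $I$ is increasing and concave, with $I(T)\le T$ and $I(1)=1$. Hence $T_n\ge\sqrt n$ and $\omega_n\le1$. The third column of Table 1 gives the order of $\omega_n$ whenever it tends to zero.

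To estimate the CMME, we taper the residuals $\psi_i=\psi(Z_i;\theta)$:
$$\tilde\mu_\theta=\frac1n\sum_{i=1}^nw_n(|\psi_i|)\,\psi_i\,k(X_i,\cdot),\qquad w_n(t)=\Big(1-\frac{I(t)}{I(T_n)}\Big)_+.$$

**Theorem 5.1.** *Let the data be i.i.d. and $k(x,x)\le1$. Suppose that the $\Phi$-condition holds at $\theta$ with $A=\mathbb E\,\Phi(\sigma_\theta(X))$, and that $\mathbb E|m_\theta(X)|^2<\infty$. Then*
$$\big(\mathbb E\|\tilde\mu_\theta-\mu_\theta\|^2\big)^{1/2}\le\big(3A+\sqrt{2A}+\mathbb E|m_\theta(X)|^2\big)\,\omega_n.$$

For quadratic $\Phi$ this is the $\sqrt n$ rate of Muandet et al. Taking $k\equiv1$ and the residual $Y$ gives an estimator with error $O(\omega_n)$ in the location model, because (2) yields $\mathbb E\,\Phi(\sigma_0)\le\mathbb E\,\Phi(\sigma_{\theta_0})+1$.

The next theorem shows that this rate cannot be improved, either uniformly or law by law.

**Theorem 5.2.** *Consider the location model with an atomless $P_X$, a gauge $\Phi$, and an arbitrary estimator $\hat\theta_n$. Write $\sigma=\sigma_{\theta_0}(X)$.*

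1. *For every $n$, some tame law in the model has $\mathbb E\,\Phi(\sigma)\le2$ and $P(|\hat\theta_n-\theta_0|\ge\omega_n/50)\ge0.46$.*
2. *For every positive sequence $\gamma_n=o(\omega_n)$ and every $\varepsilon\in(0,1)$, a single law in the model has $1\le\sigma<\infty$, $\;\mathbb E\,\Phi(\sigma)\le1+\varepsilon$, $\;\mathbb E\,\sigma^{-2}\ge1-\varepsilon$, and*
$$\limsup_{n\to\infty}P(|\hat\theta_n-\theta_0|>\gamma_n)\ge\tfrac12.$$

In this model $\mu_0=\theta_0\,\mathbb E\,k(X,\cdot)$. The same lower rate therefore applies to the CMME whenever $\mathbb E\,k(X,\cdot)\ne0$.

Two consequences follow for the location model. First, a rate of convergence valid at every law exists if and only if $I(\infty)=\infty$. This includes gauges such as $t/\log t$, which allow the error to have no mean. Second, $\sqrt n\,\omega_n=(T_n/I(T_n))^{1/2}$ diverges when $\Phi(t)=o(t^2)$. No subquadratic gauge admits a $\sqrt n$-consistent estimator, although the efficiency bound is finite.

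The integral $I$ arises from a rearrangement. Take independent rare jumps $W_l$ of size $(-2)^l$ and mean $(-1)^l\Delta$, and bracket their sum in two ways:
$$(W_0+W_1)+(W_2+W_3)+\cdots,\qquad W_0+(W_1+W_2)+(W_3+W_4)+\cdots.$$
Each bracket has mean zero and can be confined to its own small set of covariate values. The first arrangement then has conditional mean $0$, and the second has conditional mean $\Delta$. Jumps up to size $T$ add $O(\Delta I(T))$ to $\mathbb E\,\Phi(\sigma)$, and jumps larger than $n\Delta$ are rarely observed. Balancing these two constraints gives $\omega_n$.

## 6 RELATED WORK

**Moment conditions for CMR methods.** Classical consistency proofs use a local or global integrable envelope (Hansen, 1982; Newey and McFadden, 1994; Domínguez and Lobato, 2004). Consistent specification tests go back to Bierens (1982). Recent kernel tests are analyzed under fourth moments, or second moments for $U$-statistic versions (Li et al., 2026). Tail trimming has been developed for particular heavy-tailed models (Hill and Prokhorov, 2016).

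Theorem 4.1 needs neither an envelope nor a mean. It does not contain the envelope results, since those allow an infinite conditional variance. Maximizing a concave function of $f^\top\psi$ over instruments comes from generalized empirical likelihood (Newey and Smith, 2004; Kremer et al., 2022). Our covering argument is that of Wald (1949).

**Unattainable efficiency bounds.** Robinson (1987) attains the efficiency bound in regression with heteroskedasticity of unknown form, under moment conditions. The closest precedent for our lower bounds is Ritov and Bickel (1990). They exhibit semiparametric models with positive information in which no polynomial rate is attainable. Theorem 3.1 rules out consistency itself, in a location model, and Theorem 5.2 gives the exact rate under each gauge.

**Existence of consistent procedures.** Le Cam and Schwartz (1960) give an abstract criterion for consistent estimability. Rare outliers as an obstruction are due to Bahadur and Savage (1956). Cover (1973) and Dembo and Peres (1994) study hypotheses about an unconditional mean, and the latter show that first and higher moments lead to different answers.

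Waiting for a procedure to commit and then changing the law is a standard device in this literature. Related constructions give slow rates at a single law (Devroye, 1983; Antos et al., 2000). Lemma A.1 is a form of the purification principle of Dvoretzky et al. (1951). Shah and Peters (2020) likewise hide dependence in fine scales of a conditioning variable.

**Heavy-tailed means.** Under an unconditional moment of order $a\in(1,2]$, the minimax rate $n^{-(1-1/a)}$ is known (Bubeck et al., 2013; Devroye et al., 2016). Theorem 5.2 shows that this rate persists under our stronger conditional hypothesis, even with the covariates observed. A bound on the first absolute moment gives no uniform rate, whereas a bound on $\mathbb E\,\sigma(X)$ gives $1/\log n$. To our knowledge, this rate and the integral criterion are new.

Work on means with very unequal variances uses symmetry of the noise (Devroye et al., 2023), which a CMR does not provide. The lower bounds for kernel embeddings and discrepancies in Tolstikhin et al. (2017) and Cribeiro-Ramallo et al. (2026) concern the parametric rate.

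## 7 CONCLUSION

For i.i.d. data, the guarantees of the MMR framework have different integrability requirements. Consistent estimation needs an unbounded gauge, and consistent testing needs a linear one. In the location model, a rate needs $I(\infty)=\infty$, and the parametric rate needs a quadratic gauge. Each threshold is attained and cannot be lowered.

The gauge lower bounds use laws that vary with $x$ on arbitrarily fine scales, so they do not apply under smoothness assumptions on the conditional law. We have not determined optimal rates for general nonlinear models, and the clipped estimator has not been tuned for practical use.

# Appendix

## A Proofs

We repeatedly use the following coupling bound. If two observations can be coupled to differ with probability at most $p$, then the means of any $[0,1]$-valued function of $n$ independent copies differ by at most $np$. Randomized procedures are covered by averaging over their internal randomness.

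### A.1 An interleaving lemma

The lemma replaces an independent random label by a function of $X$, without a given procedure noticing.

**Lemma A.1.** *Let $P_X$ be atomless, let $\pi$ be a distribution on a finite set $\mathcal S$, and let $K_a(x,\cdot)$, $a\in\mathcal S$, be Markov kernels. Let $\bar P$ have conditional law $\sum_a\pi_aK_a(x,\cdot)$ for $Y$ given $X=x$. For measurable $s:\mathbb R^d\to\mathcal S$, let $P_s$ have conditional law $K_{s(x)}(x,\cdot)$.*

*For every measurable $[0,1]$-valued function $\varphi$ of $n$ observations and every $\eta>0$, there is an $s$ with $s(X)\sim\pi$ and $|\mathbb E_{P_s}\varphi-\mathbb E_{\bar P}\varphi|\le\eta$.*

*Proof.* Choose a measurable $\tau$ such that $\tau(X)$ is uniform on $[0,1]$. Choose a measurable 1-periodic $h:\mathbb R\to\mathcal S$ that maps the uniform law to $\pi$. Put $s_N(x)=h(N\tau(x))$, so that $s_N(X)\sim\pi$ for every integer $N\ge1$.

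For $G\in L^1(P_X)$,
$$\mathbb E[G(X)\mathbf 1\{s_N(X)=a\}]\to\pi_a\,\mathbb E\,G(X).$$
Indeed, by conditioning we may assume that $G$ is a function of $\tau$. The claim holds for indicators of intervals by periodicity, and extends by density.

It follows that, for $a\in\mathcal S^n$ and $G\in L^1(P_X^n)$,
$$\int G\prod_i\mathbf 1\{s_N(x_i)=a_i\}\,dP_X^n\to\prod_i\pi_{a_i}\int G\,dP_X^n,$$
first for product functions and then by density. Apply this to $G_a(x_1,\dots,x_n)=\int\varphi\prod_iK_{a_i}(x_i,dy_i)$ and sum over $a$. This gives $\mathbb E_{P_{s_N}}\varphi\to\mathbb E_{\bar P}\varphi$. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.2.** *Let $P_X$ be atomless, $\delta$ bounded and measurable, and $\varepsilon\in(0,1)$. Let $\varphi_n$ be $[0,1]$-valued statistics with $\mathbb E\varphi_n\to1$ under every tame law with $\mathbb E[Y|X]=\delta(X)$. Then some law has $\mathbb E[Y|X]=0$, the conditional distributions described in part 1 of Theorem 3.1, and $\limsup_n\mathbb E\varphi_n=1$.*

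*Proof.* Set $Y_0=\xi$ and $L_1=2/\varepsilon$. Suppose that $Y_{j-1}$ is tame with conditional mean zero and that $L_j$ has been chosen.

Let $S$ be an independent Bernoulli$(1/L_j)$ variable. The response $Y_{j-1}+L_j\delta(X)S$ is tame with conditional mean $\delta$. Choose $n_j>n_{j-1}$ such that $\mathbb E\varphi_{n_j}\ge1-1/j$ under its law.

By Lemma A.1, there is a set $E_j$ with $P_X(E_j)=1/L_j$ such that $\mathbb E\varphi_{n_j}\ge1-2/j$ for the response $Y_{j-1}+L_j\delta(X)\mathbf 1_{E_j}(X)$.

Let $B_j$ be an independent Bernoulli$(p_j)$ variable with $p_j=1/(jn_j)$, and set
$$Y_j=Y_{j-1}+L_j\delta(X)\mathbf 1_{E_j}(X)\,(1-B_j/p_j).$$
Then $Y_j$ is tame with conditional mean zero. By coupling, $\mathbb E\varphi_{n_j}\ge1-3/j$ under its law. Finally, put $L_{j+1}=\max\{2L_j,2jn_j\}$.

Since $\sum_jP_X(E_j)\le\varepsilon$, almost every $x$ belongs to finitely many $E_j$. Thus $Y=\lim_jY_j$ is well defined and has the required conditional laws and conditional mean zero. Moreover,
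$$P(Y\ne Y_j)\le\sum_{i>j}1/L_i\le1/(jn_j).$$
Hence $\mathbb E\varphi_{n_j}\ge1-4/j$ under the law of $(X,Y)$. ∎

To prove the theorem, take $\delta=g(\cdot;\theta_1)-g(\cdot;\theta_0)$. Let $\varphi_n=1-\min\{1,|\hat\theta_n-\theta_1|\}$, with $\hat\theta_n$ evaluated after adding $g(X_i;\theta_0)$ to each response. Lemma A.2 gives both conclusions. ∎

### A.3 Proof of Proposition 3.1

Choose disjoint intervals in $(\frac12,1)$, indexed by $j\ge1$, and a point $\theta_j$ inside each. Let $b_j:[0,1]\to[0,1]$ be continuous, vanish outside the $j$th interval, and equal one only at $\theta_j$. For $Z=(X,Y,W,J)$, define
$$\psi(Z;\theta)=Y-\theta+W\,b_J(\theta).$$

Let $X$ be uniform on $[-1,1]$. Independently of $X$, draw at most one of the exclusive events $(j,+)$ and $(j,-)$, $j\ge1$, with probabilities $p_j^\pm$. On $(j,\pm)$, set
$$J=j,\qquad Y=\pm2^{-j}X/p_j^\pm,\qquad W=\pm(\theta_j-2^{-j}X)/p_j^\pm.$$
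If no event occurs, set $Y=W=0$ and $J=1$.

Let $P$ be the law that uses all the events. Let $P_j$ use only $(j,+)$ and the events $(i,\pm)$ with $i<j$. At each $\theta$ at most one $b_i$ is nonzero, so all these laws have $\mathbb E|\psi|\le2+1+3=6$.

Under $P$, we have $m_\theta=-\theta$, so the true parameter is $0$. Under $P_j$,
$$m_\theta(x)=2^{-j}x\,(1-b_j(\theta))-\theta+\theta_jb_j(\theta),$$
which vanishes a.s. exactly when $\theta=\theta_j$.

Suppose that $\hat\theta_n$ is consistent on the stated class. Choose $p_1^+=\frac14,\,p_1^-,\,p_2^+,\dots$ in this order, each at most half its predecessor. Once $p_j^+$ is fixed, $P_j$ is determined. Choose $n_j>n_{j-1}$ with $P_j(\hat\theta_{n_j}>\frac12)\ge1-1/j$, and require $p_j^-\le1/(2jn_j)$.

The events omitted from $P_j$ have total probability at most $1/(jn_j)$. Hence $P(\hat\theta_{n_j}>\frac12)\ge1-2/j$, which contradicts consistency at $P$. ∎

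### A.4 Proof of Lemma 4.1

We omit $\theta$ from the notation.

*Part 1.* Let $f\in\mathcal B$. Since $m=0$ and $|\psi-\psi^L|=(|\psi|-L)_+\le|\psi|^2/L$, Jensen's inequality and (1) give
$$\mathbb E[\min\{1,f^\top\psi^L\}\mid X]\le\min\{1,f^\top\mathbb E[\psi^L-\psi\mid X]\}\le\min\{1,\sigma^2/L\}\le\frac{\Phi(\sigma)}{\Phi(\sqrt L)}.$$
Now take expectations.

*Part 2.* Choose $t$ such that
$$E=\{x:m(x)\ne0,\ \mathbb E[|\psi|\mid X=x]\le t\}$$
has positive probability, and put $u=\mathbf 1_E\,m/|m|$. The variable $\mathbf 1_E|\psi|$ is integrable, and $\mathbb E[u^\top\psi]>0$. By dominated convergence, $\eta^{-1}\mathbb E\min\{1,\eta u^\top\psi\}\to\mathbb E[u^\top\psi]$ as $\eta\downarrow0$. We may therefore fix $\eta\in(0,1]$ with
$$c:=\mathbb E\min\{1,\eta u^\top\psi\}>0.\tag{4}$$
Dominated convergence also gives $\mathbb E\min\{1,\eta u^\top\psi^L\}\to c$ as $L\to\infty$.

The function $\eta u$ is a $P_X$-a.s. limit of compactly supported continuous functions with values in the unit ball. By (A4) and a rescaling, it is also an a.s. limit of elements of $\mathcal B$. For each fixed $L$, bounded convergence now yields $\mathbb D_L\ge\mathbb E\min\{1,\eta u^\top\psi^L\}$. Thus $\liminf_L\mathbb D_L\ge c$. ∎

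### A.5 Proof of Theorem 4.1

*Step 1: the criterion at the truth.* For an integer $L\le R_n$, let $G_{n,L}$ be the supremum over $f\in\mathcal B_n$ of the sample mean minus the expectation of $\min\{1,f(X)^\top\psi^L(Z;\theta_0)\}$.

The map $v\mapsto\min\{1,v\}$ is 1-Lipschitz, and $\|\psi^Lk(X,\cdot)\|\le L$. Symmetrization and the contraction inequality give
$$\mathbb E\,G_{n,L}\le2R_nL/\sqrt n\le2n^{-1/4}.$$
Changing one observation changes $G_{n,L}$ by at most $2L/n$. McDiarmid's inequality therefore gives
$$P(G_{n,L}>3n^{-1/4})\le\exp(-n^{1/4}/2).$$
By a union bound and Borel–Cantelli, almost surely $\max_{L\le R_n}G_{n,L}\le3n^{-1/4}$ for all large $n$. Since $\Phi(\sqrt L)\le L\le n^{1/8}$, part 1 of Lemma 4.1 yields
$$\limsup_{n\to\infty}\widehat Q_n(\theta_0)\le\mathbb E\,\Phi(\sigma_{\theta_0}(X))\quad\text{a.s.}\tag{5}$$

*Step 2: the criterion away from the truth.* Let $F\subset\Theta$ be closed with $\theta_0\notin F$, and let $M=\mathbb E\,\Phi(\sigma_{\theta_0}(X))+1$. Fix $\theta\in F$. By part 2 of Lemma 4.1 and the unboundedness of $\Phi$, there are an integer $L$ and an $f\in\mathcal B$ such that
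$$h(z;\vartheta)=\Phi(\sqrt L)\min\{1,f(x)^\top\psi^L(z;\vartheta)\}$$
satisfies $\mathbb E\,h(Z;\theta)>M$. This function is bounded and continuous in $\vartheta$. Hence $\theta$ has a neighborhood $N$ with $\mathbb E\inf_{\vartheta\in N}h(Z;\vartheta)>M$.

Finitely many such neighborhoods cover $F$. For large $n$, each associated pair satisfies $L\le R_n$ and $f\in\mathcal B_n$. The strong law of large numbers gives $\inf_F\widehat Q_n>M$ eventually, almost surely. Together with (5), this shows that $\hat\theta_n\notin F$ eventually.

Apply this to $F=\{\theta\in\Theta:|\theta-\theta_0|\ge1/j\}$ for $j=1,2,\dots$ ∎

### A.6 Proof of Theorem 4.2

*Part 1.* Step 1 above does not use identification. Under $\mathcal H_0$, it shows that $\Phi_0(\sqrt{R_n})\widehat{\mathbb D}_{n,R_n}$ is almost surely bounded. Rejection requires this quantity to exceed $\Phi_0(\sqrt{R_n})^{1/2}$, which diverges. So there are finitely many rejections.

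Now consider an alternative with $\mathbb E|\psi|<\infty$. Approximating $\eta u$ in (4) and using dominated convergence, we find $f\in\mathcal B$ with $c':=\mathbb E\min\{1,f^\top\psi\}>0$. For every fixed $L$ and all large $n$,
$$\widehat{\mathbb D}_{n,R_n}\ge\frac1n\sum_i\big[\min\{1,f(X_i)^\top\psi_i\}-(|\psi_i|-L)_+\big].$$
Letting $n\to\infty$ and then $L\to\infty$ gives $\liminf_n\widehat{\mathbb D}_{n,R_n}\ge c'$ a.s. The threshold in (3) tends to zero, so the test eventually rejects.

Finally, if $\Phi_1$ grows at least linearly, then $\mathbb E|\psi|\le\mathbb E\,\sigma(X)<\infty$ on $\mathcal H_1$.

*Part 2.* Apply Lemma A.2 to the test with $\delta\equiv1$. The resulting null law has $\sigma<\infty$ a.s., so it belongs to $\mathcal H_0$.

*Part 3.* Let $\varphi_n$ be the test. We construct functions $m_j$ with $|m_j|\le b_j$, starting from $m_0\equiv1$ and $b_0=1$.

At stage $j$, choose $L_j$ such that
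$$b_{j-1}^2\,\Phi_1(L_j)/L_j\le2^{-j}.$$
We also require $L_1\ge4$ and, for $j>1$, $L_j\ge\max\{2L_{j-1},2(j-1)n_{j-1}\}$. This is possible because $\liminf_{t\to\infty}\Phi_1(t)/t=0$.

For an independent $S\sim\mathrm{Bernoulli}(1/L_j)$, the response $m_{j-1}(X)(1-L_jS)+\xi$ is a tame null. Choose $n_j>n_{j-1}$ with $\mathbb E\varphi_{n_j}\le\alpha+1/j$ under its law. Lemma A.1 gives a set $E_j$ of probability $1/L_j$ such that, with
$$m_j=m_{j-1}(1-L_j\mathbf 1_{E_j}),\qquad b_j=b_{j-1}L_j,$$
we have $\mathbb E\varphi_{n_j}\le\alpha+2/j$ for the response $m_j(X)+\xi$.

Almost every $x$ lies in finitely many $E_j$, so $m=\lim_jm_j$ exists. It equals one with probability at least $\frac12$. If $j$ is the last index with $x\in E_j$, then $|m(x)|\le b_j$. Therefore, by (1),
$$\mathbb E\,\Phi_1(|m|)\le1+\sum_j\Phi_1(b_j)/L_j\le2.$$
For $Y=m(X)+\xi$ we have $\sigma^2=1+m^2$, so (2) places this law in $\mathcal H_1$. Since $P(m\ne m_j)\le1/(jn_j)$, the power at sample size $n_j$ is at most $\alpha+3/j$. ∎

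### A.7 Proof of Theorem 5.1

Omit $\theta$, and write $T=T_n$ and $J(t)=I(\min\{t,T\})$. Then $w_n=1-\omega_nJ$.

*Bias.* For $s>0$ and $t\ge0$,
$$t\,|I(t)-I(s)|\le\Phi(s)\max\{1,t^2/s^2\}.\tag{6}$$
If $t\le s$, this follows by bounding the integrand of $I$ by $\Phi(s)/u^2$. If $t>s$, bound it by $\Phi(s)/s^2$. The same inequality holds with $J$ in place of $I$.

Where $\sigma(X)=0$ there is no bias. Elsewhere,
$$m-\mathbb E[w_n(|\psi|)\psi\mid X]=\omega_n\Big(J(\sigma)\,m+\mathbb E\big[(J(|\psi|)-J(\sigma))\psi\mid X\big]\Big).$$
By (6), the last conditional expectation has norm at most $2\Phi(\sigma)$. Since $|m|\le\sigma$, inequality (6) also gives
$$|m|J(\sigma)\le|m|I(|m|)+\Phi(\sigma)\le|m|^2+\Phi(\sigma).$$
Using $k(x,x)\le1$, we obtain
$$\|\mathbb E\tilde\mu-\mu\|\le(3A+\mathbb E|m|^2)\,\omega_n.$$

*Variance.* For $0<t\le T$, we have $I(T)-I(t)\le T\Phi(t)/t^2$. Hence
$$t^2w_n(t)^2\le t^2w_n(t)\le T\omega_n\Phi(t)=n\omega_n^2\,\Phi(t).$$
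The bound is trivial for other $t$. By (1), $\mathbb E[\Phi(|\psi|)\mid X]\le2\Phi(\sigma)$. The summands of $\tilde\mu$ are independent, so
$$\mathbb E\|\tilde\mu-\mathbb E\tilde\mu\|^2\le2A\,\omega_n^2.$$
Adding the bias and the standard deviation proves the theorem. ∎

### A.8 Proof of Theorem 5.2

The following lemma carries out one step of the construction.

**Lemma A.3.** *Let $P_X$ be atomless and $\mathbb E[Y|X]=\theta$. Fix $n$, an estimator $\hat\theta_n$, and $\kappa\in(0,\frac12]$. Put $\Delta=\kappa\omega_n$. There is a bounded $V$, independent of $Y$ given $X$, such that:*

1. *$\mathbb E[V|X]=\nu$ for a constant $\nu\in\{0,\Delta\}$;*
2. *$P(V\ne0)\le2\kappa$ and $\mathbb E\,\Phi\big(\mathrm{Var}(V|X)^{1/2}\big)\le25\kappa$;*
3. *under the law of $(X,Y+V)$, $\;P(|\hat\theta_n-\theta-\nu|\ge\Delta/2)\ge\frac12-\kappa$.*

*Proof.* Let $K\ge0$ be the least even integer with $2^K\ge T_n$, so that $2^K<4T_n$. Independently of each other and of $(X,Y)$, draw $B_l\sim\mathrm{Bernoulli}(\Delta2^{-l})$ for $0\le l\le K$. Set
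$$W_l=(-2)^lB_l,\qquad V^0=\sum_{l<K}W_l,\qquad V^1=\sum_{l\le K}W_l.$$
Then $\mathbb EV^\iota=\iota\Delta$ and $P(V^\iota\ne0)\le2\Delta\le2\kappa$ for $\iota\in\{0,1\}$.

The two variables differ with probability $\Delta2^{-K}\le\kappa/n$. Every real number is at distance at least $\Delta/2$ from $\theta$ or from $\theta+\Delta$. By coupling, one $\iota\in\{0,1\}$ therefore satisfies
$$P(|\hat\theta_n-\theta-\iota\Delta|\ge\Delta/2)\ge(1-\kappa)/2$$
for the response $Y+V^\iota$. Fix this $\iota$ and put $\nu=\iota\Delta$.

If $\iota=0$, group the summands into pairs $(l,l+1)$ with $l$ even. If $\iota=1$, leave $W_0$ alone and use the pairs with $l$ odd. Give each pair the label $S_l=\max\{B_l,B_{l+1}\}$.

The sum $W_l+W_{l+1}$ has mean zero and vanishes when $S_l=0$. It therefore has mean zero given either value of $S_l$. Its absolute value is at most $2^{l+1}$, and $P(S_l=1)\le\frac32\Delta2^{-l}$. The groups remain independent given the vector $S$ of labels. Consequently,
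$$\mathbb E[V^\iota\mid S]=\nu,\qquad \mathrm{Var}(V^\iota\mid S)\le\Delta+\sum_l4^{l+1}S_l,$$
where the sum runs over the pairs.

Since $\Phi(t)/t^2$ is nonincreasing, $2^{-l}\Phi(2^l)\le2\big(I(2^l)-I(2^{l-1})\big)$. Combining this with (1), (2) and the concavity of $I$,
$$\begin{aligned}\mathbb E\,\Phi\big(\mathrm{Var}(V^\iota|S)^{1/2}\big)&\le\Delta+6\Delta\sum_{0\le l<K}2^{-l}\Phi(2^l)\\&\le\Delta+12\Delta I(2T_n)\le\Delta+24\Delta I(T_n)\le25\kappa.\end{aligned}$$

Apply Lemma A.1 to the label $S$ and the error event above, with $\eta=\kappa/2$, to obtain a function $s$. Given $X=x$, draw $V$ independently of $Y$ from the law of $V^\iota$ given $S=s(x)$. Because $s(X)$ has the law of $S$, claims 1 and 2 follow from the preceding bounds. Claim 3 follows from the choice of $s$. ∎

*Part 1.* Apply Lemma A.3 with $Y=\xi$ and $\kappa=1/25$. The resulting law is tame, and (2) gives $\mathbb E\,\Phi(\sigma)\le2$.

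*Part 2.* Start with $Y_0=\xi$ and $\kappa_1=\varepsilon/50$. At stage $j$, choose $n_j>n_{j-1}$ such that $\gamma_{n_j}<\Delta_j/4$, where $\Delta_j=\kappa_j\omega_{n_j}$.

Apply Lemma A.3 to $Y_{j-1}$, obtaining $V_j$ and $\nu_j$. Draw $V_j$ independently of all earlier summands given $X$, and put
$$Y_j=Y_{j-1}+V_j,\qquad \kappa_{j+1}=\min\{\Delta_j/8,\;1/(4jn_j)\}.$$
Since $\Delta_j\le\kappa_j$, we have $\sum_{i\ge j}\kappa_i\le2\kappa_j$.

By Borel–Cantelli, $Y=\xi+\sum_jV_j$ is almost surely a finite sum. Write $v_j=\mathrm{Var}(V_j|X)$. Then
$$\sum_j\mathbb E\min\{1,v_j\}\le\sum_j\mathbb E\,\Phi(\sqrt{v_j})\le\varepsilon.$$
Hence $\sum_jv_j<\infty$ a.s., and the series for $Y$ converges in conditional $L^2$ for almost every $x$. It follows that
$$\mathbb E[Y|X]=\theta_0:=\sum_j\nu_j\in[0,1],\qquad \sigma^2=1+\sum_jv_j.$$
By (2), $\mathbb E\,\Phi(\sigma)\le1+\varepsilon$. Also $1-\sigma^{-2}\le\sum_j\min\{1,v_j\}$, so $\mathbb E\,\sigma^{-2}\ge1-\varepsilon$.

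The stages after $j$ move the parameter by at most $2\kappa_{j+1}\le\Delta_j/4$. They change an observation with probability at most $4\kappa_{j+1}\le1/(jn_j)$. Under the law of $(X,Y)$, therefore,
$$P(|\hat\theta_{n_j}-\theta_0|>\gamma_{n_j})\ge P(|\hat\theta_{n_j}-\theta_0|\ge\Delta_j/4)\ge\tfrac12-\kappa_j-\tfrac1j.$$
Letting $j\to\infty$ completes the proof. ∎
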